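# DOUBLE SMOOTHING IN TIME AND THE COMPLEXITY OF STATE-CONSTRAINED CONVEX OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control problems with dynamics $\dot x=f(t,x)+B(t)u$, where $f$ and $B$ have Lipschitz derivatives and $u$ ranges over a compact convex set. The running cost and the path constraint are Lipschitz and become jointly convex after adding a quadratic in $(t,x)$. We prove that Gauss collocation with $N$ nodes, solved globally with slightly relaxed constraints and followed by a positive filter, gives a control whose excess cost and uniform constraint violation are $O(N^{-2})$. A factor $\ln^2N$ appears if the path constraint needs the quadratic in $x$. No regularity of the solution, coercivity, or constraint qualification is assumed. For convex problems with $n$ states and $m$ controls, accuracy $\epsilon$ then costs $\tilde O((n+m)/\sqrt\epsilon)$ pointwise oracle calls, and $\Omega(m/\sqrt\epsilon)$ calls are necessary for small $\epsilon$. For explicit polyhedral data and a constant system matrix of bounded norm, approximate feasibility can be decided in $\epsilon^{-1/2}$ arithmetic operations, up to factors polynomial in the dimensions, the bounds on the data, and $\ln(1/\epsilon)$. This exponent is optimal under the strong exponential time hypothesis.

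**Key words.** optimal control, state constraints, pseudospectral methods, smoothing technique, complexity theory

**AMS subject classifications.** 49M25, 90C25, 90C60

## 1. Introduction.

An optimal control problem has a continuum of variables and, when the trajectory is constrained, a continuum of constraints. Devolder, Glineur, and Nesterov [5] obtained a complexity bound for linear systems whose state is inspected at finitely many moments. By regularizing the dual problem twice, they reach accuracy $\epsilon$ in $O(\frac1\epsilon\ln\frac1\epsilon)$ gradient steps. Each step, however, solves one subproblem for every time $t$ and integrates the results exactly. This leaves open the total cost of a solution, as well as the treatment of constraints imposed at all times.

We address both questions for the problem

$$
\begin{aligned}
P^*=\inf_u\ &J(u):=\Phi(x(1))+\int_{-1}^1F(t,x(t),u(t))\,dt:\\
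&\dot x=f(t,x)+B(t)u,\quad x(-1)=x_0,\quad u(t)\in S,\\
&G(t,x(t),u(t))\le0\ \text{ a.e.},\quad \Psi(x(1))\le0 .
\end{aligned}\tag{1.1}
$$

The difficulty is that simple data can produce very irregular solutions.

*Example 1.* Consider Fuller's problem of minimizing $\int x^2dt$ subject to $\ddot x=u$ and $|u|\le1$. For suitable initial states, the optimal control switches infinitely many times. Even one switch gives the velocity a corner, which polynomials of degree $N$ approximate uniformly only to order $1/N$. Uniform approximation of the optimal trajectory therefore cannot by itself give a second-order estimate.

Our goal is to obtain such an estimate without any information on the solution. We average trajectories in time with a positive polynomial kernel, and use Jensen's inequality to control costs and constraints. The averaging may move the trajectory by $1/N$, but an exact commutator identity shows that it perturbs the dynamics only by $1/N^2$. A first smoothing turns any control into a discrete one. A second smoothing turns any discrete control into a continuous one that nearly satisfies the constraints between the nodes.

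Section 2 collects known facts. Section 3 gives the assumptions and states the discretization theorem. We construct the kernel in section 4 and prove the theorem in section 5. Section 6 gives upper and lower bounds on the oracle complexity of convex problems, and section 7 treats explicit polyhedral data. Earlier work is discussed in section 8.

## 2. Gauss quadrature and structured convex optimization.

Norms are Euclidean, and $c$ denotes positive absolute constants. The following facts can be found in [18]. The Legendre polynomials satisfy $P_j(1)=1$, $\int_{-1}^1P_j^2=(j+\frac12)^{-1}$, $|P_j'|\le j(j+1)/2$ on $[-1,1]$, and $((1-t^2)P_j')'=-j(j+1)P_j$. Moreover,

$$(2j+1)tP_j=(j+1)P_{j+1}+jP_{j-1},\qquad (2j+1)\int_{-1}^tP_j=P_{j+1}-P_{j-1}\quad(j\ge1),\tag{2.1}$$

$$(1+t)(P_{j+1}'-P_j')=(j+1)(P_{j+1}+P_j),\tag{2.2}$$

$$P_j(t)P_j(s)=\frac1\pi\int_0^\pi P_j(\xi)\,d\alpha,\qquad \xi=ts+\sqrt{1-t^2}\sqrt{1-s^2}\cos\alpha.\tag{2.3}$$

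Let $\tau_1<\dots<\tau_N$ be the zeros of $P_N$, and let $w_k=2/((1-\tau_k^2)P_N'(\tau_k)^2)$. The Gauss rule with these nodes and weights is exact up to degree $2N-1$. For $|t|\le1$ and every interval $T$,

$$(1-t^2)|P_N'(t)|\le c\sqrt N,\qquad \sum_{\tau_k\in T}w_k\le|T|+\frac cN.\tag{2.4}$$

We also use two algorithms. The notation $\tilde O$ hides polylogarithmic factors.

**THEOREM 2.1** (see [6]). *Let $h_i$ be convex $\Gamma$-Lipschitz functions on a Euclidean space, where $h_i$ depends on $d_i$ coordinates. Suppose that $\sum h_i$ has a minimizer within distance $D$ of a given point. A randomized algorithm minimizes $\sum h_i$ to accuracy $\gamma\Gamma D$, with high probability, using $\tilde O(\sum_i d_i\ln(1/\gamma))$ first-order evaluations of individual terms.*

**THEOREM 2.2** (see [7, Theorem 1.1]). *Consider $\min\{\langle g,z\rangle:Hz=b,\ z^-\le z\le z^+\}$ with $d$ variables, where $H$ has full row rank. Join two rows when they share a variable, and suppose that a tree decomposition of this graph of width $\omega$ is given. Suppose that some feasible point satisfies all bounds with slack $r>0$, and put $D=|z^+-z^-|$. For $0<\gamma\le\frac12$, a feasible point with objective error at most $\gamma|g|D$ can be found in expected time $\tilde O(d\omega^2\ln(D/(\gamma r)))$.*

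## 3. Problem formulation and collocation approach.

We make the following assumptions, with constants $L,M\ge1$ and $\beta\in\{0,1\}$.

* **(A1)** The set $S\subset R^m$ is nonempty, compact, convex, and contained in the ball $|u|\le M$. The quantities $|x_0|$, $|f(t,0)|$, $\|B\|$, $\|B'\|$, and the Lipschitz constant of $B'$ are at most $M$. The map $f:[-1,1]\times R^n\to R^n$ is $L$-Lipschitz in $x$. On each region $|x|\le r$, its Jacobian in $(t,x)$ has norm and Lipschitz constant at most $M(1+r)$.
* **(A2)** The real functions $F,G,\Phi,\Psi$ are $M$-Lipschitz. The functions $F+M(t^2+|x|^2)$ and $G+M(t^2+\beta|x|^2)$ are convex on $[-1,1]\times R^n\times R^m$.

Several constraints are combined by taking their maximum. The case $\beta=0$ includes nonsmooth convex state constraints and mixed constraints, and $\beta=1$ adds smooth nonconvex obstacles. Theorem 3.1 uses (A2) only on a bounded region determined by (A1), so it also covers convex quadratic costs. From now on, $C$ denotes constants that depend only on $L$ and $M$ and are polynomial in $M$ for fixed $L$.

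A *control* is a measurable map $u:[-1,1]\to S$. Its infeasibility is

$$E(u)=\max\{\Psi(x(1)),\ \operatorname{ess\,sup}_tG(t,x(t),u(t))\}.$$

It is an *$\epsilon$-solution* if $J(u)\le P^*+\epsilon$ and $E(u)\le\epsilon$.

We use the standard Gauss collocation, or pseudospectral, scheme. The *collocation state* of $U=(U_1,\dots,U_N)\in S^N$ is the polynomial $y$ of degree at most $N$ such that

$$y(-1)=x_0,\qquad \dot y(\tau_k)=f(\tau_k,y(\tau_k))+B(\tau_k)U_k,\quad k=1,\dots,N.\tag{3.1}$$

Put

$$J_N(U)=\Phi(y(1))+\sum_kw_kF(\tau_k,y(\tau_k),U_k),\qquad E_N(U)=\max\{\Psi(y(1)),\max_kG(\tau_k,y(\tau_k),U_k)\}.$$

The following theorem uses an explicit polynomial kernel $K(t,s)$, defined in section 4, that depends only on $N$.

**THEOREM 3.1.** *Assume (A1) and (A2). For $N\ge N_0(L)$, every $U\in S^N$ has a unique collocation state, and the following hold.*

(a) *For every control $u$, the points $U_k=\int K(\tau_k,s)u(s)ds$ belong to $S$, and*
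$$J_N(U)\le J(u)+CN^{-2},\qquad E_N(U)\le E(u)+CN^{-2}.$$

(b) *For every $U\in S^N$, the polynomial $\hat u(t)=\sum_kw_kK(t,\tau_k)U_k$ is a control, and*
$$J(\hat u)\le J_N(U)+CN^{-2},\qquad E(\hat u)\le E_N(U)+\epsilon_N,\qquad \epsilon_N:=C\,\frac{1+\beta\ln^2N}{N^2}.$$

Call (1.1) *convex* if $f$ is affine in $x$ and the functions $F(t,\cdot,\cdot)$, $G(t,\cdot,\cdot)$, $\Phi$, $\Psi$ are convex.

**COROLLARY 3.2.** *Under the same assumptions, let (1.1) be feasible. Then $\min\{J_N(U):E_N(U)\le\epsilon_N\}$ is feasible, and $\hat u$ is a $2\epsilon_N$-solution for each global minimizer $U$. If (1.1) is convex and some control satisfies $E\le-\sigma$ with $\sigma\ge\epsilon_N$, then*

$$\big|\min\{J_N(U):E_N(U)\le0\}-P^*\big|\le(1+C/\sigma)\,\epsilon_N.$$

*Proof.* The first claim follows by applying (a) and then (b). In the second, $J$ and $E$ are convex and $J$ has oscillation at most $C$. Mix with the strictly feasible control, giving it weight $\epsilon_N/\sigma$. Doing so before applying (a) gives one inequality, and doing so after applying (b) gives the other. ∎

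*Remark 1.* The order $N^{-2}$ is sharp on this class. Put $\tau_0=-1$ and $\tau_{N+1}=1$, and take $\Phi=0$ and $F(t)=(t-\tau_k)(\tau_{k+1}-t)$ on $[\tau_k,\tau_{k+1}]$. Then $F+t^2$ is convex, $J_N=0$, and $J\ge\frac43(N+1)^{-2}$.

We begin with the stability of (3.1). For node values $V=(V_k)$, let $I_NV(t)$ be the integral over $[-1,t]$ of their interpolating polynomial. Exactness of the Gauss rule and the Cauchy–Schwarz inequality give

$$|I_NV(t)|\le2\max_k|V_k|.\tag{3.2}$$

**LEMMA 3.3.** *For $N\ge2$ and $|t|\le1$,*

$$\Big|I_NV(t)-\sum_{\tau_k<t}w_kV_k\Big|\le c\,\frac{\ln N}N\max_k|V_k|.\tag{3.3}$$

*If $N\ge N_0(L)$, and $|V_k|\le L|Y_k|$ and $|Y_k-I_NV(\tau_k)|\le\eta$ for all $k$, then $\max_k|Y_k|\le2e^{2L}\eta$.*

*Proof.* The Lagrange polynomials are $\ell_k(s)=P_N(s)/(P_N'(\tau_k)(s-\tau_k))$, and $\int\ell_k=w_k$. By Legendre's equation and (2.4), the integral of $P_N$ over any subinterval is at most $cN^{-3/2}$ in absolute value. The formula for $w_k$ and (2.4) give $1/|P_N'(\tau_k)|\le cw_k\sqrt N$. Apply the second mean value theorem on $[-1,t]$ if $t<\tau_k$, and on $[t,1]$ if $t>\tau_k$. This yields

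$$\Big|\int_{-1}^t\ell_k-w_k1_{\tau_k<t}\Big|\le\frac{cw_k}{N|t-\tau_k|}.\tag{3.4}$$

Assume $\max|V_k|=1$. By (2.4) and (3.4), the nodes with $|t-\tau_k|\ge1/N$ contribute at most $c\ln N/N$ to (3.3).

The other nodes have total weight at most $c/N$. Split the integral of their terms $\sum V_k\ell_k$ at $\max\{-1,t-2/N\}$. The first part is at most $c/N$ by (3.4). The second is at most $(2/N)^{1/2}(c/N)^{1/2}$, by the Cauchy–Schwarz inequality and exactness. This proves (3.3).

For the last claim, let $\bar Y=\max|Y_k|$. Then

$$|Y_k|\le\eta+cL\frac{\ln N}N\bar Y+L\sum_{j<k}w_j|Y_j|.$$

The discrete Gronwall inequality gives $\bar Y\le e^{2L}(\eta+cL\bar Y\ln N/N)$. For large $N$ the last term is at most $\bar Y/2$. ∎

Equation (3.1) is a fixed-point equation $Y=\mathcal F(Y)$ for the node values of $y$, where $\mathcal F(Y)_k=x_0+I_N(f(\cdot,Y)+BU)(\tau_k)$. The lemma with $\eta=0$ gives uniqueness. With $V_k=\theta(f(\tau_k,Y_k)-f(\tau_k,0))$, it bounds all solutions of $Y=\theta\mathcal F(Y)$, $0\le\theta\le1$, by $C$. Schaefer's fixed-point theorem now gives existence. By (2.4) and (3.3), we also have

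$$|y(\tau_k)|,\ |\dot y(\tau_k)|\le C,\qquad |y(s)-y(t)|\le C\Big(|s-t|+\frac{\ln N}N\Big).\tag{3.5}$$

## 4. A positive kernel that almost commutes with integration.

For a polynomial $p$, put $\hat p_j=\int_{-1}^1pP_j$ and

$$K_p(t,s)=\sum_j(j+\tfrac12)\hat p_jP_j(t)P_j(s)\overset{(2.3)}=\frac1\pi\int_0^\pi p(\xi)\,d\alpha.\tag{4.1}$$

This kernel is symmetric, has the degree of $p$ in each variable, and is nonnegative if $p\ge0$ on $[-1,1]$. The integral operator it defines, denoted by the same letter, satisfies $K_pP_j=\hat p_jP_j$. In particular, $\int K_p(t,s)ds=\int p$.

Let $N\ge3$ and $r=\lfloor N/3\rfloor$. Define the Jackson polynomial $\rho$ and two associated polynomials by

$$\rho(\cos\theta)=a\Big(\frac{\sin(r\theta/2)}{\sin(\theta/2)}\Big)^6,\qquad \kappa(\xi)=\int_{-1}^\xi\rho,\qquad q(\xi)=\frac{\kappa(\xi)}{1+\xi},$$

where $a$ is chosen so that $\int\rho=1$. All three are nonnegative on $[-1,1]$, and $\rho$ and $q$ have degree at most $N-3$. Set

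$$K=K_\rho,\qquad Q=K_q,\qquad \lambda_j=\hat\rho_j,\qquad \delta=\int_{-1}^1q.$$

Integrating over $\theta\le1/r$ shows that $a\le cr^{-4}$. Hence

$$\delta=\int_{-1}^1\rho(\xi)\ln\frac2{1+\xi}\,d\xi\le cr^{-4}\int_0^\pi\min\{r,\pi/\theta\}^6\theta^3d\theta\le\frac c{N^2}.\tag{4.2}$$

Since $\kappa\le2q$, integration by parts gives

$$0\le1-\lambda_1=\int(1-\xi)\rho=\int\kappa\le2\delta.\tag{4.3}$$

Let $Iv(t)=\int_{-1}^tv$. The following identity is the source of the second-order rate.

**LEMMA 4.1.** *For every $v\in L^2([-1,1])$,*

$$(IKv-KIv)(t)=\int_{-1}^1(t+s)\,Q(t,s)\,v(s)\,ds.\tag{4.4}$$

*Proof.* We have $\rho=((1+\xi)q)'$. Integration by parts has no boundary terms and gives

$$\lambda_j-\lambda_{j+1}=\int q\,(1+\xi)(P_{j+1}'-P_j')\overset{(2.2)}=(j+1)(\hat q_j+\hat q_{j+1}).$$

For $v=P_j$ with $j\ge1$, multiply both sides of (4.4) by $2j+1$. By (2.1), they become

$$(\lambda_j-\lambda_{j+1})P_{j+1}+(\lambda_{j-1}-\lambda_j)P_{j-1}\quad\text{and}\quad(j+1)(\hat q_j+\hat q_{j+1})P_{j+1}+j(\hat q_{j-1}+\hat q_j)P_{j-1},$$

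which agree. For $j=0$, the two sides are $(1-\lambda_1)t$ and $(\hat q_0+\hat q_1)t$, which also agree. Both sides are bounded operators on $L^2$, so the identity follows. ∎

Let $\nu$ be either Lebesgue measure on $[-1,1]$ or the Gauss measure with masses $w_k$ at $\tau_k$. In both cases $K(t,s)d\nu(s)$ is a probability measure with mean $\lambda_1t$.

**LEMMA 4.2.** *For both measures and all $t,T\in[-1,1]$,*

$$\int(s-t)^2K(t,s)\,d\nu(s)\le4\delta,\qquad \int\Big|\int_{-1}^T(s-t)K(t,s)\,dt\Big|\,d\nu(s)\le14\delta.\tag{4.5}$$

*Proof.* In (2.3) we have $(s-t)^2\le2(1-\xi)$. Thus $(s-t)^2K\le2K_{(1-\xi)\rho}$, and (4.3) gives the first bound.

Next, $(1-t^2)\partial\xi/\partial t=s-t\xi$. By (4.1),

$$(s-t)K(t,s)=(1-t^2)\,\partial_tK_\kappa(t,s)-tK_{(1-\xi)\rho}(t,s).$$

After integration by parts in $t$, (4.3) bounds the absolute value of the inner integral in (4.5) by $K_\kappa(T,s)+6\delta$. The $\nu$-integral of this bound is at most $14\delta$. ∎

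## 5. Double smoothing in time.

Both smoothings rest on the same estimates. If $\nu$ is Lebesgue measure, let $v$ be a control and $z$ its trajectory. If $\nu$ is the Gauss measure, let $v(\tau_k)=U_k$ and let $z$ be the collocation state. In both cases, $\nu$-almost everywhere,

$$\dot z=f(s,z)+B(s)v,\qquad |z|,\ |\dot z|\le C.$$

Write $\mathcal Kh(t)=\int K(t,s)h(s)d\nu(s)$, and note that $\int\mathcal Kh\,dt=\int h\,d\nu$. Put

$$\bar z=\mathcal Kz,\qquad \bar v=\mathcal Kv,\qquad W(t)=\int K(t,s)|z(s)-\bar z(t)|^2d\nu(s).$$

Since $S$ is closed and convex, $\bar v(t)\in S$ for all $t$.

**LEMMA 5.1.** *For Lebesgue measure, $\max W\le CN^{-2}$. For the Gauss measure, $\int W\,dt\le CN^{-2}$ and $\max W\le CN^{-2}\ln^2N$.*

*Proof.* Replacing $\bar z(t)$ by $z(t)$ can only increase $W(t)$. The uniform bounds thus follow from (4.5), using the Lipschitz continuity of $z$ in the first case and (3.5) in the second.

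For the integral bound, write $z=\sum_{j\le N}a_jP_j$. Since $P_N$ vanishes at the nodes, exactness gives

$$\int W\,dt=\int|z|^2d\nu-\int|\bar z|^2dt=\sum_{j<N}(1-\lambda_j^2)\frac{|a_j|^2}{j+\frac12}.$$

The bound on $P_j'$ and (4.3) imply $1-\lambda_j^2\le2(1-\lambda_j)\le2\delta j(j+1)$. By Legendre's equation and exactness,

$$\int W\,dt\le2\delta\int(1-t^2)|\dot z|^2dt\le2\delta\int|\dot z|^2d\nu\le C\delta.\qquad∎$$

**LEMMA 5.2.** *For both measures, $|\bar z(1)-z(1)|\le C\delta$ and*

$$\bar z=x_0+I\mathcal K\dot z+b,\qquad \mathcal K\dot z=f(t,\bar z)+B(t)\bar v+g+e.\tag{5.1}$$

*Here $|b|\le C\delta$, $|e|\le C(\delta+W)$, and $g$ is a polynomial of degree less than $N$ with $|Ig|\le C\delta$. Furthermore, for all $t$,*

$$
\begin{aligned}
F(t,\bar z,\bar v)&\le\mathcal K[F(\cdot,z,v)](t)+M(6\delta+W(t)),\\
G(t,\bar z,\bar v)&\le\mathcal K[G(\cdot,z,v)](t)+M(6\delta+\beta W(t)).
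\end{aligned}\tag{5.2}
$$

*Proof.* Apply Lemma 4.1 to $\dot z$. In the Gauss case all integrands have degree at most $2N-1$ in $s$, so $ds$ may be replaced by $d\nu(s)$. We obtain the first identity in (5.1), with

$$b(t)=-\int(t+s)Q(t,s)\dot z(s)\,d\nu(s).$$

As $Q(t,\cdot)$ is nonnegative and has $\nu$-integral $\delta$, we get $|b|\le C\delta$. Since $I\mathcal K\dot z(1)=z(1)-x_0$, we also get $\bar z(1)-z(1)=b(1)$.

Now expand $f(s,z(s))$ to first order at $(t,\bar z(t))$ and average against $K(t,s)d\nu(s)$. The linear term in $x$ vanishes. The linear term in time is at most $C\delta$ by (4.3), and the remainder is at most $C(\delta+W)$ by (4.5). Similarly, $B(s)$ differs from $B(t)+(s-t)B'(s)$ by at most $M(s-t)^2$. This gives the second identity, with

$$g(t)=\int(s-t)K(t,s)B'(s)v(s)\,d\nu(s).$$

The second bound in (4.5) shows that $|Ig|\le C\delta$.

Finally, Jensen's inequality for $G+M(t^2+\beta|x|^2)$ gives

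$$G(\lambda_1t,\bar z(t),\bar v(t))\le\mathcal K[G(\cdot,z,v)](t)+M(4\delta+\beta W(t)).$$

Replacing $\lambda_1t$ by $t$ costs at most $2M\delta$. The argument for $F$ is the same. ∎

**5.1. First smoothing.** We prove Theorem 3.1(a). Take Lebesgue measure and $(z,v)=(x,u)$. Then $U_k=\bar v(\tau_k)$; let $y$ be the collocation state of $U$. The polynomials $\mathcal K\dot z$ and $g$ have degree less than $N$, so $I$ and $I_N$ agree on them. Subtracting (5.1) from the integrated form of (3.1) gives

$$y-\bar z=I_N\big(f(\cdot,y)-f(\cdot,\bar z)\big)-Ig-I_Ne-b.$$

The last three terms are at most $CN^{-2}$, by (3.2) and Lemmas 5.1 and 5.2. Lemma 3.3 yields $|y-\bar z|\le CN^{-2}$ at the nodes, and (3.2) extends this to $[-1,1]$. In particular, $|y(1)-x(1)|\le CN^{-2}$.

The bound on $E_N$ now follows from (5.2) at the nodes and Lipschitz continuity. So does the bound on $J_N$, because

$$\sum_kw_k\,\mathcal K[F(\cdot,x,u)](\tau_k)=\int\mathcal K[F(\cdot,x,u)]\,dt=\int F(t,x,u)\,dt.\qquad∎$$

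**5.2. Second smoothing.** We prove Theorem 3.1(b). Take the Gauss measure and $z=y$. Then $\hat u=\bar v$; let $x$ be its trajectory. By (5.1),

$$x-\bar z=I\big(f(\cdot,x)-f(\cdot,\bar z)\big)-Ig-Ie-b.$$

The integral bound of Lemma 5.1 gives $|Ie|\le CN^{-2}$. Gronwall's inequality then yields $|x-\bar z|\le CN^{-2}$, and hence $|x(1)-y(1)|\le CN^{-2}$.

Integrating the first inequality in (5.2) gives the bound on $J(\hat u)$. In the second inequality, $\mathcal K[G](t)$ is a convex combination of the values of $G$ at the nodes, so it is at most $E_N(U)$. The uniform bound on $W$ completes the proof. ∎

*Remark 2.* Lipschitz constraints at a fixed number of intermediate inspection moments, as in [5], are handled by using one polynomial on each subinterval. Both proofs tolerate an error $O(N^{-2})$ in the initial state and produce an error of that order in the final state. The constants then also depend on the number of moments.

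*Remark 3.* Less regular data give a first-order rate. Let $B$ depend on $x$ as well. Keep the assumptions on $S$ and $x_0$, and suppose that $f(t,x)+B(t,x)u$ is $L$-Lipschitz in $(t,x)$ and bounded by $M$ at $x=0$, for each $u\in S$. Let $F,G,\Phi,\Psi$ be $M$-Lipschitz, with $F,G$ convex in $u$. Then (5.1) and (5.2) hold with $g=0$ and with $|e|$ and the errors in (5.2) at most $C(\delta+W)^{1/2}$. The same proof gives Theorem 3.1 with errors $C\ln N/N$.

## 6. Solving convex problems in $\tilde O(\epsilon^{-1/2})$ oracle calls.

In this section $f$, $B$, $x_0$, and $S$ are known. One oracle call returns the value and a subgradient in $(x,u)$ of one of $F,G,\Phi,\Psi$ at one point.

**THEOREM 6.1.** *Fix $L\ge1$ and $M\ge5$, and consider feasible convex problems satisfying (A1) and (A2).*

(a) *For $0<\epsilon\le\frac12$, an $\epsilon$-solution can be found with probability at least $2/3$ using $\tilde O((n+m)/\sqrt\epsilon)$ calls.*

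(b) *For $\epsilon\le1/(160\sqrt m)$, every randomized method with this success probability needs at least $c\,m/\sqrt\epsilon$ calls in the worst case.*

Thus the bounds match up to logarithmic factors when $n=O(m)$.

*Proof of* (a). Choose $N=\tilde O(\epsilon^{-1/2})$ with $N\ge N_0$ and $\epsilon_N\le\epsilon/4$. Let $Z$ be the set of vectors $(Y_1,U_1,\dots,Y_N,U_N,Y_{N+1})$ with $U\in S^N$, $Y_k=y(\tau_k)$, and $Y_{N+1}=y(1)$. Since $y$ is affine in $U$, this is a known compact convex set, of diameter at most $C\sqrt N$. The oscillation of $J_N$ has a known bound $\Delta\le C$. With $F_k=F(\tau_k,Y_k,U_k)$, and similarly for $G_k$, define

$$h=\Phi(Y_{N+1})+\sum_kw_kF_k+\frac{4\Delta+\epsilon}\epsilon\Big[\big(\Psi(Y_{N+1})-\tfrac\epsilon4\big)_++\sum_k\big(G_k-\tfrac\epsilon4\big)_+\Big].$$

Let $\Gamma$ be twice a Lipschitz constant of $h$. The function $h+\Gamma\operatorname{dist}(\cdot,Z)$ has its minimizers in $Z$, and projection onto $Z$ does not increase it. It is a sum of $N+1$ terms in at most $n+m$ variables each, and one known term in all variables. By Theorem 2.1, $\tilde O((n+m)N)$ calls give an $\epsilon/4$-minimizer of $h$ on $Z$.

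By Theorem 3.1(a), $\min_Zh\le P^*+\epsilon/4$, and the penalty vanishes somewhere on $Z$. The computed $U$ therefore has $J_N(U)\le P^*+\epsilon/2$ and penalty at most $\Delta+\epsilon/4$. The latter gives $E_N(U)\le\epsilon/2$. By Theorem 3.1(b), $\hat u$ is an $\epsilon$-solution. ∎

*Proof of* (b). Divide $[-1,1]$ into $H=\lfloor(80\epsilon)^{-1/2}\rfloor$ cells of length $h=2/H$ with centers $t_k$. Then $320\epsilon\le h^2\le1280\epsilon$. Draw independent uniform signs $\sigma_{ki}$ for $k\le H$ and $i\le m$. Let $S=m^{-1/2}[-1,1]^m$, $g_k(u)=\sqrt m\max_i\sigma_{ki}u_i$, and

$$F(t,u)=\max\Big\{\frac{h^2}8\big(\sqrt m\|u\|_\infty-1\big)_+,\ \max_k\Big[\frac{h^2}8(1+g_k(u))-(t-t_k)^2\Big]\Big\}.$$

All other data are zero. The function $F$ is nonnegative and $5$-Lipschitz, and $F+t^2$ is convex. The control equal to $-\sigma_k/\sqrt m$ on cell $k$ shows that $P^*=0$.

Outside the interior of cell $k$, the $k$th term is dominated by the first entry of the maximum. A query $(t,u)$ with $t$ in cell $k$ can therefore be answered as follows. Scan the coordinates in order of decreasing $|u_i|$, disclose each sign $\sigma_{ki}$, and stop when $\sigma_{ki}u_i\ge0$ or all coordinates have been scanned. The disclosed signs determine the value and a subgradient of $F$. Each new sign stops the scan with probability at least $1/2$. Hence $T$ calls disclose at most $2T$ signs in expectation, and the undisclosed signs remain independent and uniform.

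Call cell $k$ *solved* if the output satisfies $g_k(u(t))<0$ on more than half of the interval $|t-t_k|\le h/4$. For a given output, at most one sign vector $\sigma_k$ has this property. A cell with an undisclosed sign is thus solved with conditional probability at most $1/2$. The expected number of solved cells is consequently at most $H/2+T/m$.

On the other hand, an unsolved cell contributes at least $h^3/64$ to $J$. An $\epsilon$-solution therefore solves at least $9H/10$ cells. It follows that $\frac23\cdot\frac9{10}H\le H/2+T/m$, that is, $T\ge mH/10$. ∎

## 7. Application to polyhedral problems.

We now count all arithmetic operations. Let $f=Ax+a$ with $A$, $a$, and $B$ constant, let $S=[-1,1]^m$, and let $G$ and $\Psi$ be maxima of at most $p$ affine functions. All coefficients are rational and given explicitly. The *gap problem* is to accept if (1.1) is feasible, and to reject if $E(u)>\epsilon$ for every control. A linear terminal cost can be handled by bisection, after including a bound on it in $\Psi$.

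The strong exponential time hypothesis (SETH) [14], which we take in its randomized form, implies the following. For no $\gamma>0$ can one decide whether a formula in disjunctive normal form (DNF) with $d$ variables is a tautology in time $2^{(1-\gamma)d}$ times a polynomial in its length.

**THEOREM 7.1.** *Fix $L\ge2$, and consider the above problems under (A1) and (A2), with $0<\epsilon\le\frac12$.*

(a) *The gap problem can be solved in an expected number $\epsilon^{-1/2}\operatorname{poly}(n,m,p,M,\ln\frac1\epsilon)$ of arithmetic operations. On acceptance, the method returns $U$ with $E(\hat u)\le\epsilon$.*

(b) *Under SETH, there is no $\gamma>0$ for which it can be solved in time $\epsilon^{\gamma-1/2}$ times a polynomial in the input length, $M$, and $\ln\frac1\epsilon$.*

Part (a) is not a bit-complexity bound. Part (b) is a reduction and holds in whichever machine model SETH is assumed.

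*Proof of* (a). Here $\beta=0$. Choose $N=N_0+O(\sqrt{C/\epsilon})$ with $\epsilon_N\le\epsilon/4$. It suffices to find $U$ and a number $\eta$ such that $|\eta-\min E_N|\le\epsilon/4$ and $E_N(U)\le\eta+\epsilon/4$. By Theorem 3.1, we may then accept exactly when $\eta\le\epsilon/2$.

The collocation equations are dense, so we first sparsify them. Put $\tau_0=-1$, $Y_0=x_0$, $\omega=(1+t)P_N$, and $b_k=\omega'(\tau_k)$. Lagrange's formula gives

$$\dot y(\tau_j)=\frac{\omega''(\tau_j)}{2b_j}Y_j+b_j\sum_{k\ne j}\frac{Y_k}{b_k(\tau_j-\tau_k)}.$$

The numbers $|b_k|^{\pm1}$, $|\omega''(\tau_j)|$, and $|\tau_j-\tau_k|^{-1}$ are bounded by powers of $N$ [18]. On the range of positive node differences, $1/s$ can be approximated within $\zeta$ by a sum of $O(\ln^2(N/\zeta))$ terms $c_ie^{-\alpha_is}$, with positive parameters polynomially bounded in $N/\zeta$ [3]. Substitute this sum for $k<j$ and for $k>j$. The quantities $Z_{j,i}=\sum_{k<j}e^{-\alpha_i(\tau_j-\tau_k)}Y_k/b_k$ satisfy

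$$Z_{j+1,i}=e^{-\alpha_i(\tau_{j+1}-\tau_j)}(Z_{j,i}+Y_j/b_j),$$

and the sums over $k>j$ satisfy a similar backward recurrence.

Form a linear program with these auxiliary variables. Represent $y(1)=x_0+\sum_k w_k(AY_k+a+BU_k)$ by partial sums. Give each node its own copy of the objective variable $\eta$, equate consecutive copies, and bound all affine pieces of $G$ and $\Psi$ by $\eta$, using slack variables. Allow a residual in $[-\zeta',\zeta']$ in each modified collocation equation, and impose generous polynomial bounds on the remaining variables.

Choose $\zeta'$, and then $\zeta$, inverse-polynomially small in $n,m,M,N,1/\epsilon$. Every exact collocation state is then feasible with residual at most $\zeta'/2$. Conversely, every feasible point has residual at most $2\zeta'$ in (3.1). By Lemma 3.3, its states are within $C\sqrt n\,\zeta'$ of the exact ones, which changes $E_N$ by less than $\epsilon/8$. For the same reason, the coefficients are needed only to inverse-polynomial accuracy. They can be computed in a nearly linear number of operations, by simultaneous bisection in the classical enclosures of the nodes [18, section 6.21] and fast multipoint evaluation.

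Each equation has its own slack or defines a new variable, so the matrix has full row rank. Each variable occurs only in the equations of two consecutive nodes. This gives a tree decomposition of width $O(n\ln^2(N/\zeta)+p)$. The choice $U=0$, with its collocation state and a large $\eta$, satisfies all bounds with slack $\zeta'/2$. Theorem 2.2 gives the result. ∎

*Proof of* (b). We use the time interval $[0,1]$. After rescaling to $[-1,1]$, the system below has $\|A\|=2$. Take a DNF formula with $d$ variables and $R\ge1$ nonempty terms, and put $h=2^{-d}$. Define the sawtooth functions

$$s_{-1}(t)=t,\qquad s_j=\min\{s_{j-1},2^{-j}-s_{j-1}\}=\operatorname{dist}(t,2^{-j}\mathbb Z),\quad 0\le j\le d.$$

The quantity $2s_j(2^{-j}-s_j)$ decreases by $2^{-j}s_j$ when $j$ increases by one. Therefore

$$2t(1-t)=\sum_{j=0}^{d-1}2^{-j}s_j+2s_d(h-s_d).\tag{7.1}$$

The system has two uncontrolled states, $z_{-1}=t$ and $q=2t(1-t)$, with $\dot z_{-1}=1$ and $\dot q=2-4z_{-1}$. It also has states $z_0,\dots,z_{d-1}$ and one state $r_T$ for each term $T$. Each of these has its own control in $[-1,1]$ as derivative. Represent the two literals of variable $j$ by

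$$a_j^+=\tfrac12(z_{j-1}-z_j),\qquad a_j^-=\tfrac12(2^{-j}-z_{j-1}-z_j),\qquad0\le j<d.$$

Let $\Psi=0$, and let $G$ be the largest residual of the inequalities

$$a_j^\pm\ge0,\qquad r_T\le a\quad\text{for each literal }a\text{ of }T,\tag{7.2}$$

$$q-\sum_{j=0}^{d-1}2^{-j}z_j\le\frac{h^2}2,\qquad q-\sum_{j=0}^{d-1}2^{-j}z_j\le h\sum_Tr_T+\frac{h^2}8.\tag{7.3}$$

The *reference trajectory* is $z_j=s_j$, $r_T=\min_{a\in T}a$. These functions are $1$-Lipschitz, and their values at $0$ define the initial state. The input length and $M$ are polynomial in $d$ and $R$.

On the reference trajectory, $a_j^\pm=(\pm(s_{j-1}-2^{-j-1}))_+$. On each cell $(ih,(i+1)h)$, one of these two numbers vanishes and the other is at least $s_d>0$. The choice is opposite on the two halves of every dyadic interval of length $2^{-j}$. Thus the cells run through all $2^d$ truth assignments.

If the formula is a tautology, then $\sum_Tr_T\ge s_d$ at all times. Since $2s(h-s)\le\min\{h^2/2,\ hs+h^2/8\}$, identity (7.1) shows that the reference trajectory is feasible.

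Otherwise, let $t$ be the midpoint of a cell whose assignment falsifies the formula, so that $s_d(t)=h/2$. Suppose that some trajectory has $E\le\epsilon$. By continuity, $G\le\epsilon$ at time $t$. Put

$$e_j=\min\{z_{j-1},2^{-j}-z_{j-1}\}-z_j\ge-2\epsilon,\qquad \Delta=\sum_{j=0}^{d-1}2^{-j}(s_j-z_j).$$

Induction gives $|s_j-z_j-e_j|\le\sum_{i<j}|e_i|$. Hence

$$\Delta\ge\sum_j\big[2^{-j}e_j-(2^{-j}-2h)|e_j|\big]\ge2h\sum_j|e_j|-8\epsilon.$$

By (7.1), the first inequality in (7.3) gives $\Delta\le\epsilon$. So $\sum|e_j|\le9\epsilon/(2h)$, and every literal is within this distance of its reference value. Each term contains a literal with reference value zero, so (7.2) gives $r_T\le6\epsilon/h$. The second inequality in (7.3), together with $\Delta\ge-8\epsilon$, now implies

$$\tfrac38h^2\le(6R+9)\epsilon.$$

This fails for $\epsilon=4^{-d}/(50R)$. At that accuracy the gap problem decides whether the formula is a tautology. The running time excluded in (b) would be $2^{(1-2\gamma)d}\operatorname{poly}(d,R)$, contradicting SETH. ∎

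## 8. Comparison with the literature and conclusion.

The problem and the notion of a nearly feasible and optimal solution come from [5]. That method permits less regular dependence on time, including moving control sets, and uses a different oracle. Under our regularity assumptions, its $\tilde O(\epsilon^{-1})$ passes over the whole time interval are replaced by $\tilde O(\epsilon^{-1/2})$ pointwise evaluations per dimension, and state constraints can be imposed at all times. For fluid network problems, Fleischer and Sethuraman [10] give an approximation scheme polynomial in $1/\epsilon$, with a mixed relative and absolute error.

The discretization results closest to Theorem 3.1 concern pseudospectral methods. Gong, Kang, and Ross [11] prove convergence for constrained feedback linearizable systems under regularity assumptions, and they also relax the discrete constraints. Kang [15] obtains rates from Sobolev regularity of the optimal trajectory. Hager and his coauthors [12, 13] obtain rates for Gauss and Radau collocation with control constraints, assuming coercivity and regularity of the state and costate. Their conclusions concern the solution itself near a local minimizer. Ours concern cost and feasibility, and require assumptions only on the data.

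For other schemes, Dontchev and Hager [8] analyze the Euler method with state constraints under coercivity and regularity conditions. Neuenhofen [17] replaces collocation by integral penalties and derives rates from approximability of the solution. Veliov [19] proves second-order approximation results for linear differential inclusions without state constraints. We know of no earlier second-order bound for general state and mixed constraints that is free of assumptions on the solution.

Several ingredients are borrowed. Positive polynomial kernels go back to Jackson, and their use for $O(N^{-2})$ bounds in polynomial optimization appears, for example, in [9]. Convergence of polynomial solutions for continuous linear and semidefinite programs is proved in [1, 2]. The additional step here is the identity (4.4), which makes the kernel compatible with both the dynamics and the quadrature. The finite-dimensional solvers are those of [6, 7]. The functions $g_k$ and their oracle follow the standard lower bounds on a cube [4, 16]. The sawtooth expansion (7.1) is classical and is used for the square function in [20].

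In conclusion, $1/2$ is the optimal exponent of $1/\epsilon$ for the convex problems considered here. This holds unconditionally in the oracle model, and under SETH for explicit polyhedral data of growing dimension. We have not determined whether the logarithmic factors in Theorems 3.1 and 6.1 are necessary.
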